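# A SHORT PROOF OF EXISTENCE AND STABILITY THEOREMS FOR THE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** López proved that the complementarity problem on the nonnegative orthant has a nonempty compact solution set when the function is continuous, copositive and $c$-homogeneous and its coercive existence set is $\{0\}$. He also proved that solvability persists, with a uniform bound on the solutions, under small perturbations within this class. We derive both facts from one inequality and one application of Brouwer's theorem, with no approximating sequences, asymptotic cones or degree theory. The same lines cover $c$-Moré functions, and they make the perturbation radius and the bound explicit. We also reprove his theorems for pseudomonotone functions and his upper Lipschitz estimate in the piecewise affine case. In that estimate, $c$ need no longer be monotone and only the reference function has to be piecewise affine.

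## Introduction

For a continuous function $F:\mathbb R^n_+\to\mathbb R^n$, the *nonlinear complementarity problem* asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle F(x),x\rangle=0. \tag{NCP}$$

We write $\mathrm{SOL}(F)$ for the set of such vectors. López [17] gave conditions under which this set is nonempty and bounded, uniformly under small changes of $F$. We take as his main theorem the stability theorem for $c$-homogeneous functions (Th. 4.1 of [17]), together with the existence theorem on which it rests (Th. 3.3 of [17]). These extend results for copositive matrices (see Ths. 3.8.6 and 7.5.1 of [2]) and for positively homogeneous functions [8]. Multivalued versions appear in [7,10].

The proofs known to us use a normalization argument. One supposes that a sequence of exact or approximate solutions is unbounded, normalizes it, and studies a limit direction. López applies this to variational inequalities on growing simplices, and argues separately for existence, boundedness, persistence of the hypothesis and uniform boundedness. Hieu [13] follows a similar plan for copositive polynomial variational inequalities. Gowda [9] and Gowda and Sossa [11] use degree theory for polynomial and weakly homogeneous maps. These later papers allow lower order terms or other constraint sets, which we do not consider.

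We replace the limit arguments by a single estimate. The hypothesis says exactly that an explicit continuous function is positive on a simplex. Its minimum controls both the size of the solutions and the size of the allowed perturbations. One truncation, at a radius known in advance, then produces a solution.

Several ingredients are borrowed. The truncation step is classical [5,12,16], and our test points are those in the proof of the Basic Lemma of [17]. In the homogeneous case, the function $g_F$ below is Auslender's gap function [1]. Explicit bounds through a minimum over the simplex occur, for strictly copositive functions, in Theorem 4.8(b) of [17], which builds on the numerical range of Isac [14]. A related perturbation radius for degree arguments is described in Remarks 2 of [9]. What we add is a function $h_F$ whose minimum serves under López's full hypothesis and gives all his conclusions at once.

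Section 1 fixes the definitions and Section 2 contains the estimates. Existence is treated in Section 3, stability in Section 4 and piecewise affine functions in Section 5. **The whole proof of the main theorem consists of Lemmas 2.1 and 2.2 and Theorems 3.1 and 4.1.** The other statements cover the companion theorems of [17].

Throughout, all functions $F:\mathbb R^n_+\to\mathbb R^n$ are continuous. We fix a vector $d>0$, with least component $d_{\min}$, and a function $c:(0,\infty)\to(0,\infty)$ with $c(t)\to\infty$ as $t\to\infty$. The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $e^1,\dots,e^n$ is the standard basis. We put $\|x\|_d=\sum_i d_i|x_i|$ and

$$\Delta=\{x\ge0:\|x\|_d=1\},\quad D_r=\{x\ge 0:\|x\|_d\le r\},\quad F^\circ=F-F(0),\quad L=2/d_{\min}.$$

The notation $x=tv$ always means that $t>0$ and $v\in\Delta$.

## 1. Preliminary facts

A function $F$ is called:

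- *copositive* if $\langle F^\circ(x),x\rangle\ge0$ for all $x\ge0$;
- *$c$-homogeneous* if $F^\circ(tv)=c(t)F^\circ(v)$ for all $t>0$, $v\in\Delta$;
- *$c$-Moré* if $\langle F^\circ(tv),v\rangle\ge c(t)\langle F^\circ(v),v\rangle$ for all $t>0$, $v\in\Delta$;
- *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\ge0$;
- *piecewise affine* if $\mathbb R^n_+$ is a finite union of polyhedra on each of which $F$ is affine.

The *coercive existence sets* of [17] are

$$\begin{aligned}
\mathrm W(F)&=\{v\ge0:\langle F^\circ(v),v\rangle\le0,\ F^\circ(v)\ge\langle F^\circ(v),v\rangle d\},\\
\mathrm W_0(F)&=\{v\ge0:\langle F^\circ(v),v\rangle=0,\ F^\circ(v)\ge0,\ \langle F(0),v\rangle\le0\},\\
\mathrm U(F)&=\{v\ge0:\langle F^\circ(v),v\rangle\le0\},\\
\mathrm U_0(F)&=\{v\ge0:\langle F^\circ(v),v\rangle=0,\ \langle F(0),v\rangle\le0\},\\
\mathrm V(F)&=\{v\ge0:\langle F(y),v\rangle\le0\ \ \forall y\ge0\}.
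\end{aligned}$$

The sets written $\mathrm W_q(H)$ and $\mathrm U_q(H)$ in [17] are $\mathrm W_0(H+q)$ and $\mathrm U_0(H+q)$.

We treat two cases together, using the following conventions.

| Case | *Admissible* means | $Z$ | $E$ | $E_0$ |
|---|---|---|---|---|
| (H) | $c$-homogeneous | $\{0,e^1/d_1,\dots,e^n/d_n\}$ | $\mathrm W$ | $\mathrm W_0$ |
| (M) | $c$-Moré | $\{0\}$ | $\mathrm U$ | $\mathrm U_0$ |

Define two continuous functions on $\Delta$ by

$$g_F(v)=\max_{z\in Z}\langle F^\circ(v),v-z\rangle,\qquad h_F(v)=\max\{g_F(v),\,-\langle F^\circ(v),v\rangle,\,\langle F(0),v\rangle\}.$$

The entries of these maxima list the inequalities that define the existence sets. Thus, for $v\in\Delta$,

$$g_F(v)\le0\iff v\in E(F),\qquad h_F(v)\le0\iff v\in E_0(F). \tag{1.1}$$

Since $\|v-z\|_1\le L$, we also have

$$|\langle y,v-z\rangle|\le L\|y\|_\infty\qquad(y\in\mathbb R^n,\ v\in\Delta,\ z\in Z). \tag{1.2}$$

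We measure perturbations by the pseudometric

$$\mathbb D_o(F,\bar F)=\max_{v\in\Delta}\|F^\circ(v)-\bar F^\circ(v)\|_\infty+\|F(0)-\bar F(0)\|_\infty .$$

**Remark 1.1.** Section 4 of [17] uses a metric $\mathbb D$ for continuous convergence, which means that $F^k(x^k)\to \bar F(x)$ whenever $x^k\to x$. Such convergence is uniform on compact sets (see Th. 7.14 of [19]). Hence, for $\delta>0$, the condition $\mathbb D_o(F,\bar F)\le\delta$ defines a $\mathbb D$-neighborhood of $\bar F$. So does the condition that $\|F-\bar F\|_\infty\le\delta$ on a given finite set. Our stability statements therefore imply those of [17].

## 2. A priori estimates

Call $x\ge0$ *stationary* for $F$ if $\langle F(x),y-x\rangle\ge0$ for all $y\ge0$ with $\|y\|_d\le\|x\|_d$. Every solution of (NCP) is stationary. We begin with the classical truncation step.

**Lemma 2.1.** *Let $r>0$. If $F$ has no stationary point with $\|x\|_d=r$, then $\mathrm{SOL}(F)\neq\emptyset$. If it has none with $\|x\|_d\ge r$, then $\mathrm{SOL}(F)$ is a nonempty compact subset of $D_r$.*

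*Proof.* Let $P$ be the Euclidean projection onto $D_r$. By Brouwer's theorem, a continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point. So some $x\in D_r$ satisfies $x=P(x-F(x))$, that is,

$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in D_r.$$

This point is stationary, so $\|x\|_d<r$. Taking $y=x+\varepsilon e^i$ with small $\varepsilon>0$ gives $F(x)\ge0$, and $y=0$ gives $\langle F(x),x\rangle\le0$. Hence $x\in\mathrm{SOL}(F)$. The second assertion follows because $\mathrm{SOL}(F)$ is closed and consists of stationary points. $\square$

**Lemma 2.2 (Basic estimate).** *If $F$ is admissible and $tv$ is stationary for $F$, then*

$$c(t)\,g_F(v)\le L\|F(0)\|_\infty .$$

*If $F$ is also copositive, the same inequality holds with $h_F$ in place of $g_F$.*

*Proof.* For $z\in Z$, the test point $y=tz$ gives $\langle F(tv),v-z\rangle\le0$. Using admissibility, this inequality and (1.2), in that order, we get

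$$c(t)\langle F^\circ(v),v-z\rangle\ \le\ \langle F^\circ(tv),v-z\rangle\ \le\ -\langle F(0),v-z\rangle\ \le\ L\|F(0)\|_\infty .$$

This is the first assertion. If $F$ is copositive, then $-\langle F^\circ(v),v\rangle\le0$, and the middle inequality with $z=0$ gives $\langle F(0),v\rangle\le0$. So the two additional entries of $h_F(v)$ are nonpositive. $\square$

The next lemma is needed only for pseudomonotone functions.

**Lemma 2.3.** *Let $\mathrm V(\bar F)=\{0\}$. There are $\delta,r>0$ and a finite set $Y\subseteq D_r$ such that, whenever $\|F-\bar F\|_\infty\le\delta$ on $Y$:*

(a) *$\mathrm V(F)=\{0\}$;*

(b) *if $F$ is pseudomonotone, then for each $x\ge0$ with $\|x\|_d\ge r$ some $y\in Y$ satisfies $\langle F(x),y-x\rangle<0$.*

*Proof.* The open sets $\{v:\langle\bar F(y),v\rangle>0\}$, $y\ge0$, cover the compact set $\Delta$. So there are a finite set $Y\subseteq\mathbb R^n_+$ and $\varepsilon>0$ with $\max_{y\in Y}\langle\bar F(y),v\rangle\ge2\varepsilon$ on $\Delta$. Choose

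$$\delta=\varepsilon d_{\min},\qquad r>\max_{y\in Y}\big(\|y\|_d+|\langle\bar F(y),y\rangle|/\varepsilon\big).$$

Then $|\langle F(y)-\bar F(y),u\rangle|\le\varepsilon\|u\|_d$ for $y\in Y$ and $u\in\mathbb R^n$. Hence for each $v\in\Delta$ there is $y\in Y$ with

$$\langle F(y),v\rangle\ge\varepsilon\qquad\text{and}\qquad\langle F(y),y\rangle<r\varepsilon .$$

The first inequality gives (a), since $\mathrm V(F)$ is a cone. For $x=tv$ with $t\ge r$, the two together give $\langle F(y),y-x\rangle<0$. Pseudomonotonicity then gives (b). $\square$

## 3. Main existence results

The following statement is Theorem 3.3 of [17] in case (H) and Theorem 3.6 of [17] in case (M).

**Theorem 3.1.** *Let $F$ be admissible.*

(a) *If $E(F)=\{0\}$, then $\mathrm{SOL}(F+q)$ is nonempty and compact for every $q\in\mathbb R^n$.*

(b) *If $F$ is copositive and $E_0(F)=\{0\}$, then $\mathrm{SOL}(F)$ is nonempty and compact.*

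*Proof.* (a): By (1.1), $m=\min_\Delta g_F>0$. The function $F+q$ is admissible and $g_{F+q}=g_F$. By Lemma 2.2, its stationary points $tv$ satisfy $c(t)\le L\|F(0)+q\|_\infty/m$. This fails for all large $t$, so Lemma 2.1 applies.

(b): Argue in the same way with $q=0$ and $m=\min_\Delta h_F$. $\square$

**Remark 3.2.** Brouwer's theorem is itself a quick consequence of Theorem 3.1(b), so some tool of that strength must be used. Take $d=(1,\dots,1)$, $c(t)=t$ and a continuous map $f:\Delta\to\Delta$. Define $F(0)=-d$ and $F(tv)=t(v-f(v)+2d)-d$. Then $\langle F^\circ(v),v\rangle\ge1$ on $\Delta$, so the theorem gives a solution, which cannot be $0$. Writing it as $tv$, we obtain

$$0\le\langle F(tv),f(v)-v\rangle=-t\|f(v)-v\|^2 .$$

We turn to Theorem 3.8 of [17], which collects known results (see [3,15] and Th. 2.4.4 of [6]).

**Theorem 3.3.** *For a pseudomonotone function $F$, the following are equivalent:*

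(a) *$F(y)>0$ for some $y\ge0$;*

(b) *$\mathrm V(F)=\{0\}$;*

(c) *$\mathrm{SOL}(F)$ is nonempty, compact and convex;*

(d) *there is a compact convex set $C\subseteq\mathbb R^n_+$ such that each $x\in\mathbb R^n_+\setminus C$ admits $y\in C$ with $\langle F(x),y-x\rangle<0$.*

*Proof.* We use Minty's classical description

$$\mathrm{SOL}(F)=\{x\ge0:\langle F(y),y-x\rangle\ge0\ \ \forall y\ge0\}. \tag{3.1}$$

Pseudomonotonicity gives "$\subseteq$". Conversely, replace $y$ by $x+s(y-x)$, divide by $s$ and let $s\downarrow0$. This gives $\langle F(x),y-x\rangle\ge0$ for all $y\ge0$, and we take $y=x+e^i$ and $y=0$.

(a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(d): Apply Lemma 2.3 with $\bar F=F$, and take $C=D_r$.

(d)$\Rightarrow$(c) and (a): Take $r>\max_{y\in C}\|y\|_d$. The continuous function $\varphi(x)=\min_{y\in C}\langle F(x),y-x\rangle$ is negative for $\|x\|_d\ge r$. Lemma 2.1 and (3.1) give (c). Replacing $F$ by $F-\varepsilon d$ changes $\varphi$ by at most $\varepsilon r$ on the compact set $r\Delta$, so $\varphi$ stays negative there for small $\varepsilon>0$. By Lemma 2.1, $\mathrm{SOL}(F-\varepsilon d)\ne\emptyset$, which gives (a).

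(c)$\Rightarrow$(b): By (3.1), $\mathrm{SOL}(F)+\mathrm V(F)\subseteq\mathrm{SOL}(F)$. So the cone $\mathrm V(F)$ is bounded. $\square$

**Remark 3.4.** The choice $C=\mathrm{SOL}(F)$, made in [17] to prove (c)$\Rightarrow$(d), can fail. The monotone function $F(x)=(x_2-1,1-x_1)$ has the single solution $y=(1,1)$, and $\langle F(x),y-x\rangle=0$ for all $x$.

## 4. Main stability results and bounds for the solution set

By Remark 1.1, the next result contains Theorem 4.1 of [17] in case (H) and Theorem 4.4 of [17] in case (M).

**Theorem 4.1.** *Let $E_0(\bar F)=\{0\}$. Put*

$$\delta=\frac1{2L}\min_\Delta h_{\bar F}>0,\qquad K=1+\frac{\|\bar F(0)\|_\infty}{\delta},$$

*and choose $r>0$ such that $c(t)>K$ for all $t\ge r$. Let $F$ be admissible with $\mathbb D_o(F,\bar F)\le\delta$.*

(a) *In case (H), $E_0(F)=\{0\}$. In case (M), the same holds if $F$ is copositive.*

(b) *If $F$ is copositive, then $\mathrm{SOL}(F)$ is a nonempty compact subset of $D_r$, and every nonzero solution $x$ satisfies $c(\|x\|_d)\le K$.*

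*Proof.* The positivity of $\delta$ follows from (1.1). By (1.2), each inner product in the definition of $h_F$ differs by at most $L\delta$ from the corresponding one for $\bar F$. Hence

$$h_F\ \ge\ h_{\bar F}-L\delta\ \ge\ L\delta\qquad\text{on }\Delta. \tag{4.1}$$

(a): By (1.1) and (4.1), $E_0(F)$ does not meet $\Delta$. It remains to note that $tv\in E_0(F)$ implies $v\in E_0(F)$. In case (H) this holds because $F^\circ(tv)$ is a positive multiple of $F^\circ(v)$. In case (M) it follows from $0=\langle F^\circ(tv),v\rangle\ge c(t)\langle F^\circ(v),v\rangle\ge0$.

(b): By Lemma 2.2 and (4.1), every stationary point $tv$ of $F$ satisfies $c(t)\le\|F(0)\|_\infty/\delta\le K$. Thus $t<r$, and Lemma 2.1 applies. $\square$

Theorem 4.5 of [17] is contained in the following statement.

**Theorem 4.2.** *Let $\mathrm V(\bar F)=\{0\}$, and take $\delta,r,Y$ from Lemma 2.3. If $\|F-\bar F\|_\infty\le\delta$ on $Y$, then $\mathrm V(F)=\{0\}$. If $F$ is also pseudomonotone, then $\mathrm{SOL}(F)$ is a nonempty compact subset of $D_r$.*

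*Proof.* The first assertion is Lemma 2.3(a). Since $Y\subseteq D_r$, Lemma 2.3(b) excludes stationary points with $\|x\|_d\ge r$. Apply Lemma 2.1. $\square$

## 5. Piecewise affine case

López deduces his Lipschitz estimate from Robinson's theorem on polyhedral multifunctions [18]. By Theorem 4.1 all the relevant solutions lie in one simplex, so an error bound on that simplex is enough. Such bounds are known (see [18] and Ths. 4 and 5 of [4]). The version we need has a direct proof by a standard vertex argument from linear programming.

**Lemma 5.1.** *Let $D$ be a finite union of polytopes, and let $\rho:D\to[0,\infty)$ be affine on each of them. There is $\eta>0$ such that every $x\in D$ with $\rho(x)<\eta$ lies within distance $\operatorname{diam}(D)\,\rho(x)/\eta$ of a zero of $\rho$.*

*Proof.* Let $\eta>0$ be a lower bound for the positive values of $\rho$ at the finitely many vertices. Write $x=\sum_j\lambda_jp_j$ as a convex combination of the vertices of one of the polytopes, and put $\theta=\sum_{\rho(p_j)>0}\lambda_j$. Then $\theta\le\rho(x)/\eta<1$. The point

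$$z=\frac1{1-\theta}\sum_{\rho(p_j)=0}\lambda_jp_j$$

is a zero of $\rho$, and $x-z=\sum_{\rho(p_j)>0}\lambda_j(p_j-z)$ has norm at most $\theta\operatorname{diam}(D)$. $\square$

The last result contains Theorem 5.3 of [17], which assumes in addition that $c$ is nondecreasing and that $F$ is piecewise affine.

**Theorem 5.2.** *Let $\bar F$ be $c$-homogeneous and piecewise affine, with $\mathrm W_0(\bar F)=\{0\}$. There are $\delta',r,\mu>0$ such that every copositive $c$-homogeneous $F$ with $\mathbb D_o(F,\bar F)<\delta'$ satisfies*

$$\emptyset\ne\mathrm{SOL}(F)\subseteq D_r\qquad\text{and}\qquad\mathrm{SOL}(F)\subseteq\mathrm{SOL}(\bar F)+\mu\,\mathbb D_o(F,\bar F)\,\mathbb B .$$

*Proof.* Take $\delta,K,r$ from Theorem 4.1 in case (H). On $D_r$ consider the usual residual

$$\rho(x)=\sum_{i=1}^n|\min\{x_i,\bar F_i(x)\}|,$$

whose zeros belong to $\mathrm{SOL}(\bar F)$. Intersect each affine piece of $\bar F$ with $D_r$, and subdivide it according to the signs of the functions $\bar F_i(x)$ and $\bar F_i(x)-x_i$. This covers $D_r$ by finitely many polytopes on which $\rho$ is affine. Let $\eta$ be given by Lemma 5.1, and put

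$$\delta'=\min\{\delta,\ \eta/(nK)\},\qquad\mu=nK\operatorname{diam}(D_r)/\eta .$$

The first assertion follows from Theorem 4.1(b). Now let $x\in\mathrm{SOL}(F)$. If $x=tv$, then $c(t)\le K$ and

$$F(x)-\bar F(x)=c(t)\,[F^\circ(v)-\bar F^\circ(v)]+F(0)-\bar F(0).$$

Since $K\ge1$, we get $\|F(x)-\bar F(x)\|_\infty\le K\,\mathbb D_o(F,\bar F)$, and this also holds if $x=0$. As $\min\{x_i,F_i(x)\}=0$ for each $i$,

$$\rho(x)\le nK\,\mathbb D_o(F,\bar F)<\eta .$$

Lemma 5.1 gives the second assertion. $\square$
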